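# A FINITE-DIMENSIONAL PROOF OF THE LIMIT SET THEOREM FOR DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benaïm, Hofbauer, and Sorin proved that the limit set of a bounded perturbed solution of a differential inclusion is internally chain transitive. A short proof is given, under the same hypotheses, whose only compactness argument is the Bolzano–Weierstrass theorem. Limits are taken of pairs of points instead of paths, and solutions are built from these pairs by inserting midpoints. The links of the chains can all be given the same prescribed duration.

**Key words.** stochastic approximation, differential inclusions, limit sets, chain transitivity

**AMS subject classifications.** 62L20, 34A60, 37B20

## 1. Introduction

**1.1. Presentation.** The ODE method of Ljung [11] compares a stochastic algorithm with its mean differential equation. Benaïm [1] and Benaïm and Hirsch [2] showed that the limit sets of the algorithm are internally chain transitive for that equation, in the sense of Conley [6]. Benaïm, Hofbauer, and Sorin [3, Theorem 3.6] extended this *limit set theorem* to differential inclusions, and applied it to approachability, no-regret procedures, and fictitious play [3, 4].

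Their proof takes place in a space of paths. Ascoli's theorem provides limits of the time translates of the perturbed solution. The theorems of Banach–Alaoglu and Mazur show that these limits solve the inclusion. Conley's theorem on $\omega$-limit sets is then applied to the translation flow, and its chains are projected to $\mathbb R^m$.

Later treatments also take limits of paths. Borkar [5, Chapter 5] and Majewski, Miasojedow, and Moulines [12, Theorem 3.2] identify these limits through weak convergence of the velocities. Goebel and Teel [9] extend the theorem to hybrid systems, using graphical convergence of curves.

Two known devices shorten this route. Weak convergence can be avoided by keeping difference quotients in a convex set, as in Filippov [8, section 7]. Conley's theorem can be avoided by cutting a long arc into pieces, as in Borkar [5, Chapter 2] or Goebel and Teel [9, proof of Theorem 2.8]. Even with both, one still has to prove that the translates are precompact, identify their limits, and deduce that late arcs are shadowed by solutions.

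This paper removes the passage through path space. The jumps of a chain involve only the endpoints of its links. We therefore record only the limits of the endpoints of late arcs, and call these pairs *chords*. Every chord splits into two chords of half the duration, and repeating the splitting draws a solution between its ends. No sequence of functions is made to converge, no shadowing property is needed, and no theorem on differential inclusions or dynamical systems is invoked, not even existence of solutions.

We borrow both devices just mentioned. Midpoint insertion is also classical: it is the usual proof of Menger's theorem on metric segments [13], and it produces trajectories from attainable sets in the Barbashin–Roxin theory of generalized dynamical systems [14]. What is new, to our knowledge, is its application to the chords of a perturbed solution, and the resulting proof.

The rest of section 1 states the theorem. Section 2 turns chords into solutions, and section 3 assembles them into chains. These two sections are the whole proof. Section 4 applies the same argument to discrete processes and to asymptotic pseudotrajectories.

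**1.2. The differential inclusion.** The hypotheses and Definitions I–III are those of [3]. Fix a norm on $\mathbb R^m$, and write $d(w,C)$ for the distance from a point $w$ to a set $C$.

*Hypothesis* 1.1. The set-valued map $F$ from $\mathbb R^m$ to $\mathbb R^m$ has

(i) a closed graph, $\mathrm{Graph}(F)=\{(x,w):w\in F(x)\}$;

(ii) nonempty compact convex values;

(iii) linear growth: for some $c>0$, $\|w\|\le c(1+\|x\|)$ whenever $w\in F(x)$.

**Definition I.** A *solution* is a locally absolutely continuous map $\mathbf x:\mathbb R\to\mathbb R^m$ with $\dot{\mathbf x}(t)\in F(\mathbf x(t))$ for almost every $t$.

**1.3. Perturbed solutions.** Let $F^\delta(x)$ be the set of $w$ such that $d(w,F(z))<\delta$ for some $z$ with $\|z-x\|<\delta$.

**Definition II.** A locally absolutely continuous map $\mathbf y:[0,\infty)\to\mathbb R^m$ is a *perturbed solution* if

$$\dot{\mathbf y}(t)-U(t)\in F^{\delta(t)}(\mathbf y(t))\quad\text{for almost every }t,$$

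where $\delta(t)\to0$ as $t\to\infty$, and $U$ is a locally integrable function such that

$$\lim_{s\to\infty}\ \sup_{s\le t\le s+T}\Big\|\int_s^tU(u)\,du\Big\|=0\quad\text{for every }T>0.$$

The *limit set* of a path $\mathbf y$ is the set of its cluster points as $t\to\infty$:

$$L(\mathbf y)=\bigcap_{t\ge0}\overline{\mathbf y([t,\infty))}.$$

**1.4. Chain transitivity.** Let $A\subset\mathbb R^m$ and $a,b\in A$. An $(\varepsilon,T)$ *chain in $A$ from $a$ to $b$* consists of solutions $\mathbf x_1,\dots,\mathbf x_N$ and durations $T_1,\dots,T_N>T$ such that $\mathbf x_i([0,T_i])\subset A$ for all $i$, and

$$\|\mathbf x_1(0)-a\|\le\varepsilon,\qquad \|\mathbf x_i(T_i)-\mathbf x_{i+1}(0)\|\le\varepsilon\ \ (1\le i<N),\qquad \|\mathbf x_N(T_N)-b\|\le\varepsilon .$$

**Definition III.** A compact set $A$ is *internally chain transitive* if such a chain exists for all $a,b\in A$ and all $\varepsilon,T>0$.

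**Theorem 1.2** (Benaïm, Hofbauer, and Sorin). *Under Hypothesis 1.1, the limit set of every bounded perturbed solution is internally chain transitive.*

Besides the Bolzano–Weierstrass theorem and the fundamental theorem of calculus, the proof uses two elementary facts. The mean of an integrable function with values in a closed convex set lies in that set. A Lipschitz map on a dense subset of $\mathbb R$ extends to a Lipschitz map on $\mathbb R$, which is absolutely continuous and hence differentiable almost everywhere.

## 2. Chords

Let $\mathbf y$ be a bounded perturbed solution. The set $L=L(\mathbf y)$ is nonempty and compact. Put $v=\dot{\mathbf y}-U$, except on the null set where the inclusion in Definition II fails; there, take any $v(t)\in F(\mathbf y(t))$. We use only the boundedness of $\mathbf y$ and the following properties of the locally integrable function $v$.

**(A)** There is $M$ with $\|v(t)\|\le M$ for all large $t$, and every cluster point of $(\mathbf y(t),v(t))$ as $t\to\infty$ lies in $\mathrm{Graph}(F)$.

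**(B)** For every $T>0$, one has $\mathbf y(t)-\mathbf y(s)-\int_s^tv(u)\,du\to0$ as $s\to\infty$, uniformly in $t\in[s,s+T]$.

Indeed, the distance from $(\mathbf y(t),v(t))$ to the closed set $\mathrm{Graph}(F)$ tends to $0$. Together with linear growth, this gives (A) with $M=1+c(2+\sup\|\mathbf y\|)$. Property (B) restates the condition on $U$.

**2.1. Chords can be halved and prolonged.**

**Definition IV.** For $h>0$, a pair $(p,q)$ is an *$h$-chord* if there are intervals $[s_n,t_n]$ with

$$s_n\to\infty,\qquad t_n-s_n\to h,\qquad \mathbf y(s_n)\to p,\qquad \mathbf y(t_n)\to q. \tag{2.1}$$

Both ends of a chord belong to $L$.

**Lemma 2.1.** (i) *If $(p,q)$ is an $h$-chord, there is $z$ such that $(p,z)$ and $(z,q)$ are $h/2$-chords.*

(ii) *For every $h>0$, each point of $L$ begins an $h$-chord and ends an $h$-chord.*

*Proof.* For (i), take intervals as in (2.1) and let $z$ be a cluster point of $\mathbf y((s_n+t_n)/2)$. For (ii), write the point as $\lim\mathbf y(s_n)$ with $s_n\to\infty$, and take cluster points of $\mathbf y(s_n+h)$ and of $\mathbf y(s_n-h)$. ∎

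**2.2. Short chords point along $F$.**

**Lemma 2.2.** (i) *Every $h$-chord $(p,q)$ satisfies $\|q-p\|\le Mh$.*

(ii) *Given $x\in\mathbb R^m$ and $\eta>0$, there is $r>0$ such that, for all $h>0$, every $h$-chord $(p,q)$ with $\|p-x\|+Mh<r$ satisfies*

$$d\Big(\frac{q-p}{h},F(x)\Big)\le\eta .$$

*Proof.* For intervals as in (2.1), property (B) and the bound on $v$ give

$$\limsup_{n\to\infty}\ \sup_{t\in[s_n,t_n]}\|\mathbf y(t)-p\|\le Mh. \tag{2.2}$$

Taking $t=t_n$ proves (i).

For (ii), consider the closed convex set $C=\{w:d(w,F(x))\le\eta\}$. There is $r>0$ such that $v(t)\in C$ whenever $t>1/r$ and $\|\mathbf y(t)-x\|<r$. Otherwise, since $v$ is eventually bounded, $(\mathbf y,v)$ would have a cluster point $(x,w)$ with $d(w,F(x))\ge\eta$, contrary to (A).

If $\|p-x\|+Mh<r$, then (2.2) shows that $v$ maps $[s_n,t_n]$ into $C$ for large $n$. Hence, by (B),

$$\frac{q-p}{h}=\lim_{n\to\infty}\frac1{t_n-s_n}\int_{s_n}^{t_n}v(u)\,du\in C. \qquad ∎$$

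**2.3. From chords to solutions.**

**Proposition 2.3.** *For every $h$-chord $(p,q)$ there is a solution $\mathbf x$ with $\mathbf x(0)=p$, $\mathbf x(h)=q$, and $\mathbf x(\mathbb R)\subset L$.*

*Proof.* Set $\mathbf x(0)=p$ and $\mathbf x(h)=q$. By Lemma 2.1(ii), extend $\mathbf x$ to the grid $h\mathbb Z$ so that consecutive values form $h$-chords. By Lemma 2.1(i), extend it successively to the grids $h_k\mathbb Z$, where $h_k=2^{-k}h$, so that consecutive values on $h_k\mathbb Z$ form $h_k$-chords.

By Lemma 2.2(i) and the triangle inequality, $\mathbf x$ is $M$-Lipschitz on each of these nested grids, hence on their union. Since $L$ is closed, $\mathbf x$ extends to a Lipschitz map $\mathbb R\to L$.

Let $t$ be a point where $\mathbf x$ is differentiable, and choose $u_k\in h_k\mathbb Z$ with $u_k\le t<u_k+h_k$. Then $\mathbf x(u_k)\to\mathbf x(t)$, and the first order expansion of $\mathbf x$ at $t$ gives

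$$\frac{\mathbf x(u_k+h_k)-\mathbf x(u_k)}{h_k}\longrightarrow\dot{\mathbf x}(t).$$

These quotients are slopes of $h_k$-chords. By Lemma 2.2(ii), their distance to $F(\mathbf x(t))$ tends to $0$. Thus $\dot{\mathbf x}(t)\in F(\mathbf x(t))$. ∎

## 3. The limit set theorem

*Proof of Theorem 1.2.* Fix $a,b\in L$, $\varepsilon,T>0$, and any $h>T$. Call an interval $[s,t]$ *good* if some $h$-chord $(p,q)$ satisfies

$$\|\mathbf y(s)-p\|\le\varepsilon/2\quad\text{and}\quad\|\mathbf y(t)-q\|\le\varepsilon/2 .$$

There is $\rho>0$ such that $[s,t]$ is good whenever $s>1/\rho$ and $h\le t-s<h+\rho$. Otherwise there would be intervals $[s_n,t_n]$, none of them good, with $s_n\to\infty$ and $t_n-s_n\to h$. A subsequence of $(\mathbf y(s_n),\mathbf y(t_n))$ would converge, and its limit would be an $h$-chord by definition, a contradiction.

Choose $\alpha>1/\rho$ with $\|\mathbf y(\alpha)-a\|\le\varepsilon/2$. Then choose $\beta$ with $\|\mathbf y(\beta)-b\|\le\varepsilon/2$, so large that $N=\lfloor(\beta-\alpha)/h\rfloor>h/\rho$. Divide $[\alpha,\beta]$ into $N$ equal intervals, with endpoints $\alpha=\sigma_0<\dots<\sigma_N=\beta$. Their common length lies in $[h,h+h/N)$, so all of them are good.

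Proposition 2.3 now provides solutions $\mathbf x_1,\dots,\mathbf x_N$ with values in $L$ such that

$$\|\mathbf x_i(0)-\mathbf y(\sigma_{i-1})\|\le\varepsilon/2,\qquad \|\mathbf x_i(h)-\mathbf y(\sigma_i)\|\le\varepsilon/2 .$$

By the triangle inequality, they form an $(\varepsilon,T)$ chain in $L$ from $a$ to $b$, with $T_i=h$ for all $i$. ∎

*Remark* 3.1. The common duration $h$ can be prescribed arbitrarily; for semiflows, compare Hurley [10]. Moreover, Lemma 2.1(ii) and Proposition 2.3 show directly that $L$ is *invariant*: through each of its points passes a solution that stays in $L$ for all $t\in\mathbb R$.

*Remark* 3.2. The solutions built above need not be limits of translates of $\mathbf y$. Take $F\equiv[-1,1]$ and $\mathbf y(t)=\sin t$. Starting from the $\pi$-chord $(0,0)$, the construction can produce $\mathbf x(t)=|\sin t|$. The shadowing statement [3, Theorem 4.2] is thus bypassed: it is neither used nor reproved here.

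## 4. Applications

Sections 2 and 3 apply to any bounded path $\mathbf y$, continuous or not, for which some locally integrable $v$ satisfies (A) and (B). This gives the two other forms of the theorem found in [3].

**4.1. Stochastic approximations.** Consider a recursion

$$x_{n+1}-x_n=\gamma_{n+1}(v_n+U_{n+1}),\qquad v_n\in F(x_n),$$

where $\gamma_n\ge0$, $\gamma_n\to0$, and $\tau_n=\gamma_1+\dots+\gamma_n\to\infty$, with $\tau_0=0$. When the $U_n$ are random, the next statement is applied to each sample path.

**Corollary 4.1.** *Assume that $(x_n)$ is bounded and that, for every $T>0$,*

$$\lim_{j\to\infty}\ \sup\Big\{\Big\|\sum_{i=j+1}^{k}\gamma_iU_i\Big\|:\ k\ge j,\ \tau_k\le\tau_j+T\Big\}=0 .$$

*Then the set of cluster points of $(x_n)$ is internally chain transitive.*

*Proof.* Put $\mathbf y=x_n$ and $v=v_n$ on $[\tau_n,\tau_{n+1})$. An empty interval corresponds to $x_{n+1}=x_n$, so $L(\mathbf y)$ is the set of cluster points of $(x_n)$. The pair $(\mathbf y,v)$ stays in a bounded part of $\mathrm{Graph}(F)$, which gives (A) with $M=\sup_n\|v_n\|$.

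For $s\le t\le s+T$, with $s\in[\tau_j,\tau_{j+1})$ and $t\in[\tau_k,\tau_{k+1})$,

$$\Big\|\mathbf y(t)-\mathbf y(s)-\int_s^tv(u)\,du\Big\|\le\Big\|\sum_{i=j+1}^{k}\gamma_iU_i\Big\|+M(\gamma_{j+1}+\gamma_{k+1}).$$

Since $\tau_k\le\tau_j+T+1$ for large $j$, property (B) follows. ∎

**4.2. Asymptotic pseudotrajectories.** Following [3], in the formulation of Faure and Roth [7], call a continuous path $\mathbf y$ an *asymptotic pseudotrajectory* if, for every $T>0$,

$$\lim_{t\to\infty}\ \inf_{\mathbf x}\ \sup_{0\le u\le T}\|\mathbf y(t+u)-\mathbf x(u)\|=0,$$

where the infimum is over all solutions.

**Corollary 4.2** ([3, Theorem 4.3]). *The limit set of a bounded asymptotic pseudotrajectory is internally chain transitive.*

*Proof.* Choose solutions $\mathbf x_k$, $k=0,1,\dots$, such that

$$e_k=\sup_{0\le u\le1}\|\mathbf y(k+u)-\mathbf x_k(u)\|\to0.$$

For $0\le u<1$, put $v(k+u)=\dot{\mathbf x}_k(u)$, modified on a null set so that it always belongs to $F(\mathbf x_k(u))$. Then (A) follows from Hypothesis 1.1. Splitting $[s,t]$ at the integers bounds the error in (B) by $2(T+2)\sup_{k\ge s-1}e_k$, which tends to $0$. ∎
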